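# Convexity requirements of the self-adaptive method for the split feasibility problem in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suantai, Shehu, Cholamjiak and Iyiola proved that a Halpern iteration with a self-adaptive step-size solves the split feasibility problem (SFP) in $p$-uniformly convex, uniformly smooth spaces. We study how far the convexity assumption can be weakened. Let $p\ge2$ and let $E$ be reflexive, strictly convex and smooth. The anchoring parameters $\alpha_n$ and the relaxation parameters $\rho_n$ are fixed in advance, with $\alpha_n\to0$ and $\sum\alpha_n=\infty$. We show that some choice of them solves every consistent SFP in $\ell_p(E)$ if and only if $E$ is uniformly convex. Some choice with $\inf\rho_n>0$ solves every consistent SFP in $E$ if and only if $E$ is $p$-uniformly convex. For $L_r$-spaces of dimension at least two with $p<r<\infty$, we find a necessary and sufficient condition on the parameters, assuming $\rho_{n+1}/\rho_n\to1$. For $\alpha_n=1/(n+1)$ and $\rho_n=n^{-b}$ it reads $1-p/r<b<1$. Finally, every choice of parameters fails in some uniformly convex and uniformly smooth renorming of $\ell_p$.

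**Mathematics Subject Classification.** 47J25, 46B20, 65K10.

**Keywords.** Split feasibility problem, self-adaptive method, modulus of convexity, strong convergence, counterexample.

## 1. Introduction

Throughout, $2\le p<\infty$, $\frac1p+\frac1q=1$, and all Banach spaces are real, nonzero, reflexive, strictly convex and smooth. Consider a bounded linear operator $A:X\to F$ between two such spaces, and closed convex sets $C\subset X$ and $Q\subset F$. The split feasibility problem (SFP) asks for a point of $\Omega=C\cap A^{-1}(Q)$. We always assume that $\Omega\neq\emptyset$.

The problem goes back to Censor and Elfving [4]. Byrne's CQ-algorithm [3] solves it by projected gradient steps whose admissible size depends on $\|A\|$. López et al. [10] removed this dependence in Hilbert spaces by a step-size of Polyak type. Schöpfer et al. [13] extended the CQ-algorithm to $p$-uniformly convex and uniformly smooth spaces.

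Suantai et al. [15] combined these ideas with Halpern's anchoring [8]. With $f(x)=\frac1p\|(I-P_Q)Ax\|^p$ and $u,x_1\in X$, their method is

$$x_{n+1}=\Pi_CJ^*\Big[\alpha_nJu+(1-\alpha_n)\Big(Jx_n-\rho_n\frac{f^{p-1}(x_n)}{\|\nabla f(x_n)\|^p}\nabla f(x_n)\Big)\Big].\tag{1.1}$$

Here $J$ is the duality mapping with gauge $t^{p-1}$, $J^*=J^{-1}$, $P_Q$ is the metric projection and $\Pi_C$ is the Bregman projection. The gradient term is read as $0$ when $f(x_n)=0$. By *parameters* we mean sequences with

$$\alpha_n\in(0,1),\qquad \alpha_n\to0,\qquad \sum_n\alpha_n=\infty,\qquad \rho_n>0.$$

We call them *admissible for $X$* if $x_n\to\Pi_\Omega u$ for all $F,A,C,Q,u$ and $x_1$. Theorem 3.3 of [15] gives admissibility when $X$ is $p$-uniformly convex and uniformly smooth and $\inf_n\rho_n(pq-C_q\rho_n^{q-1})>0$, where $C_q$ is a smoothness constant of $X^*$.

A modulus of convexity of power type is also assumed in related work, for example [1, 14, 17]. Other methods do without it. Hybrid methods [16] add a projection onto an auxiliary set at every step. For linear equations, the step-size can be computed from the modulus of smoothness of $X^*$ [12]. We know of no earlier result on how much convexity (1.1) itself requires.

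In this work we address that question through the function

$$\omega_E(\rho)=\sup_{0\le\epsilon\le2}\big(\rho\epsilon^p-\delta_E(\epsilon)\big),\tag{1.2}$$

where $\delta_E$ is the modulus of convexity. If $E$ is uniformly convex, then the conditions $\omega_E(\rho_n)=o(\alpha_n)$ and $\alpha_n=o(\rho_n)$, even in an averaged form, give admissibility for $E$ and for $\ell_p(E)$ (Theorem 3.2). The idea of letting the anchor absorb the error of an explicit step comes from iterative regularization [2, 11].

Our main results go in the opposite direction. We construct problems on which nearly flat pieces of the unit sphere make the iterates unbounded. This gives a lower bound for $\delta_E$ in terms of any parameters admissible for $\ell_p(E)$ (Theorem 3.6). It follows that such parameters exist exactly when $E$ is uniformly convex (Theorem 3.7). If $\inf\rho_n>0$, as in [15], then admissibility for $E$ forces $p$-uniform convexity (Theorem 3.4). For $L_r$ with $p<r<\infty$ and dimension at least two, our sufficient condition is also necessary when $\rho_{n+1}/\rho_n\to1$ (Theorem 4.3). Example 5.2 shows that the parameters, although independent of $A$, cannot be made independent of the space.

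## 2. Preliminaries and lemmas

The modulus of convexity of $E$ is

$$\delta_E(\epsilon)=\inf\Big\{1-\tfrac12\|x+y\|:\ \|x\|=\|y\|=1,\ \|x-y\|\ge\epsilon\Big\},\qquad 0\le\epsilon\le2.$$

The space is *uniformly convex* if $\delta_E>0$ on $(0,2]$, and *$r$-uniformly convex* if $\inf_{\epsilon>0}\delta_E(\epsilon)/\epsilon^r>0$. Thus $E$ is $p$-uniformly convex exactly when $\omega_E(\rho)=0$ for some $\rho>0$. For each $\epsilon$ we have $\omega_E(\rho)\le\max\{\rho\epsilon^p,\,2^p\rho-\delta_E(\epsilon)\}$. Hence uniform convexity implies

$$\omega_E(\rho)=o(\rho)\quad\text{as }\rho\to0.\tag{2.1}$$

The following facts are standard; see [5, 9] and [15, Section 2]. The mapping $J:X\to X^*$ is determined by $\langle Jx,x\rangle=\|x\|^p$ and $\|Jx\|=\|x\|^{p-1}$. It is bijective, and $J^*$ is norm-to-weak continuous and positively homogeneous of degree $q-1$. The Bregman distance

$$D(w,x)=\tfrac1p\|w\|^p+\tfrac1q\|x\|^p-\langle Jx,w\rangle\ge0$$

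satisfies

$$D(w,y)=D(w,x)-D(y,x)+\langle Jx-Jy,w-y\rangle.\tag{2.2}$$

The point $z=\Pi_Cx$ minimizes $D(\cdot,x)$ over $C$. Among the points of $C$ it is characterized by $\langle Jx-Jz,w-z\rangle\le0$ for all $w\in C$. Moreover, $D(w,z)\le D(w,x)$ for $w\in C$.

The function $\zeta\mapsto D(w,J^*\zeta)$ is convex with gradient $J^*\zeta-w$. Therefore $v=J^*(\alpha Ju+(1-\alpha)Jy)$, with $0\le\alpha\le1$, satisfies

$$D(w,v)\le(1-\alpha)D(w,y)+\alpha D(w,u),\tag{2.3}$$

$$D(w,v)\le(1-\alpha)D(w,y)+\alpha\langle Ju-Jw,v-w\rangle.\tag{2.4}$$

If $X$ is uniformly convex, then $J^*$ is uniformly continuous on bounded sets, and $D(x_n,y_n)\to0$ implies $\|x_n-y_n\|\to0$ for bounded sequences.

An $\ell_p$-sum of reflexive, strictly convex, smooth spaces has the same three properties, and its duality mapping acts coordinatewise. By Day's theorem [7], $\ell_s(E)$ is uniformly convex if $E$ is uniformly convex and $1<s<\infty$.

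We next rewrite the step in (1.1). Put $g(x)=\operatorname{dist}(Ax,Q)$, so that $f=g^p/p$ and $\nabla f=A^*J_F(I-P_Q)A$. Where $g(x)>0$, set

$$d(x)=\frac{g(x)}{\|\nabla g(x)\|},\qquad G(x)=\frac{g(x)^{p-1}}{\|\nabla g(x)\|^p}\nabla g(x).$$

Where $g(x)=0$, set $d(x)=0$ and $G(x)=0$. The gradient term in (1.1) equals $\lambda_nG(x_n)$, where $\lambda_n=p^{1-p}\rho_n$. Since $g$ is convex and $\|A\|$-Lipschitz, for $z\in\Omega$ we have

$$\|G(x)\|=d(x)^{p-1},\qquad \langle G(x),x-z\rangle\ge d(x)^p,\qquad g(x)\le\|A\|\,d(x).\tag{2.5}$$

We also write

$$\bar\rho_n=\min\{\rho_n,1\},\qquad \Lambda_n=\prod_{j=1}^n(1-\alpha_j),\qquad\Lambda_0=1.$$

**Definition 2.1.** For nonnegative sequences, $a_n\ll b_n$ means that $\sum_{n\in I_k}a_n\to0$ whenever $I_k$ are finite intervals of integers with $\min I_k\to\infty$ and $\sup_k\sum_{n\in I_k}b_n<\infty$.

This relation holds if $a_n=o(b_n)$, and it is unaffected by positive constant factors. If $\{b_n\}$ is bounded, it implies $a_n\to0$.

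**Lemma 2.2.** *Let $a_n\ge0$, $b_n\in(0,1)$, $b_n\to0$ and $\sum b_n=\infty$. Let $\sigma_{n+1}=(1-b_n)\sigma_n+a_n$. Then $\sigma_n\to0$ if and only if $a_n\ll b_n$.*

*Proof.* Since $\prod(1-b_n)=0$, we may take $\sigma_1=0$. On an interval $I$ where $b_n\le\frac12$, we have

$$\sigma_{1+\max I}\ge\exp\Big(-2\sum_Ib_n\Big)\sum_Ia_n.$$

So $\sigma_n\to0$ implies $a_n\ll b_n$.

Conversely, split $\mathbb N$ into consecutive intervals $I_k$ with $1\le\sum_{I_k}b_n\le2$. Then $\bar a_k=\sum_{I_k}a_n\to0$. Now $\sigma_{\min I_{k+1}}\le e^{-1}\sigma_{\min I_k}+\bar a_k$, and $\sigma_n\le\sigma_{\min I_k}+\bar a_k$ for $n\in I_k$. Hence $\sigma_n\to0$. □

**Lemma 2.3.** *Suppose that the parameters are admissible for some space $X$. Then:*

(a) *$\sum\bar\rho_n=\infty$ and $\log(1/\Lambda_M)=o\big(\sum_{n\le M}\bar\rho_n\big)$ as $M\to\infty$;*

(b) *if $\rho_n\to0$, then $\alpha_n\ll\rho_n$.*

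*Proof.* Take a unit vector $u=x_1$, and let $C=X$, $F=\mathbb R$, $A=Ju$ and $Q=\{0\}$. Then $\Pi_\Omega u=0$ and $Jx_n=\pi_nJu$, where

$$\pi_{n+1}=\alpha_n+(1-\alpha_n)(1-\lambda_n)\pi_n.$$

Admissibility gives $\pi_n\to0$.

(a) With $\eta_n=(1-\alpha_n)\lambda_n\pi_n$ we have $\alpha_n(1-\pi_n)=\pi_{n+1}-\pi_n+\eta_n$. Thus $\eta_n\to0$. Also $\eta_n=o(\rho_n)$, so $\eta_n=o(\bar\rho_n)$. Sum the identity and use $\log(1/\Lambda_M)\sim\sum_{n\le M}\alpha_n\to\infty$.

(b) Apply Lemma 2.2 to a tail of the sequence, with $b_n=\alpha_n+\lambda_n-\alpha_n\lambda_n$. It gives $\alpha_n\ll\alpha_n+\lambda_n$. Suppose that $\sum_{I_k}\lambda_n$ is bounded, $\min I_k\to\infty$ and $\sum_{I_k}\alpha_n\ge\eta>0$. Shortening $I_k$ so that the last sum lies in $[\eta,\eta+1]$ gives a contradiction. □

## 3. Main results

We begin with the sufficient condition. The first lemma is an elementary variant of the inequalities of Xu and Roach [18].

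**Lemma 3.1.** *Let $X=E$ or $X=\ell_p(E)$. Let $\rho>0$ satisfy $\omega_E(\rho)\le1$, and put $\lambda=p^{1-p}\rho$. Then*

$$\frac{2\lambda}p\|x-y\|^p\le D(y,x)+\omega_E(\rho)\|x\|^p,\qquad x,y\in X.$$

*Proof.* Every term is additive over coordinates, so we may take $X=E$. Choosing $\epsilon=2$ in (1.2) gives $\rho\le2^{1-p}$. Hence $2^p\lambda/p=(2/p)^p\rho\le\min\{\rho,1/p\}$.

Write $x=a\hat x$ and $y=b\hat y$ with $a,b\ge0$ and unit vectors $\hat x,\hat y$. Put $m=\min\{a,b\}$ and $\epsilon=\|\hat x-\hat y\|$. Since $\|x-y\|\le|a-b|+m\epsilon$,

$$\frac{2\lambda}p\|x-y\|^p\le\frac{|a-b|^p}p+\rho m^p\epsilon^p\le\frac{|a-b|^p}p+m^p\delta_E(\epsilon)+\omega_E(\rho)a^p.$$

On the other hand, $1+\langle J\hat x,\hat y\rangle\le\|\hat x+\hat y\|\le2-2\delta_E(\epsilon)$, and $|t^{p-1}-a^{p-1}|\ge|t-a|^{p-1}$ for $t\ge0$. Therefore

$$D(y,x)=\int_a^b(t^{p-1}-a^{p-1})\,dt+a^{p-1}b\big(1-\langle J\hat x,\hat y\rangle\big)\ge\frac{|a-b|^p}p+2m^p\delta_E(\epsilon).$$

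The two estimates give the result. □

**Theorem 3.2.** *Let $E$ be uniformly convex and smooth. If*

$$\omega_E(\rho_n)\ll\alpha_n\ll\rho_n,\tag{3.1}$$

*then the parameters are admissible for $E$ and for $\ell_p(E)$.*

*Proof.* Put $\omega_n=\omega_E(\rho_n)$, so that $\omega_n\to0$. After discarding finitely many steps, we may assume that $x_n\in C$, $\alpha_n\le\frac12$ and $\omega_n\le1$. In particular $\lambda_n\le1$. Let $\sigma_1=0$ and $\sigma_{n+1}=(1-\alpha_n)\sigma_n+\omega_n$. By Lemma 2.2, $\sigma_n\to0$.

Set $z=\Pi_\Omega u$, $s_n=D(z,x_n)$, $d_n=d(x_n)$ and

$$y_n=J^*\big(Jx_n-\lambda_nG(x_n)\big),\qquad v_n=J^*\big(\alpha_nJu+(1-\alpha_n)Jy_n\big).$$

Then $x_{n+1}=\Pi_Cv_n$. By (2.5) and Young's inequality,

$$\langle G(x_n),z-y_n\rangle\le-d_n^p+d_n^{p-1}\|x_n-y_n\|\le\tfrac1p\big(\|x_n-y_n\|^p-d_n^p\big).$$

So (2.2) and Lemma 3.1 give

$$D(z,y_n)\le s_n-\lambda_n\Delta_n+\omega_n\|x_n\|^p,\qquad\Delta_n:=\tfrac1p\big(d_n^p+\|x_n-y_n\|^p\big).\tag{3.2}$$

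*Step 1: boundedness.* Choose $K_0$ with $\|x\|^p\le K_0(1+D(z,x))$ for all $x$. Choose $N$ with $2K_0\sigma_n\le1$ for $n\ge N$. Put $S_n=1+s_n$ and $B=\max\{S_N,1+D(z,u)\}$. By (2.3) and (3.2),

$$S_{n+1}\le(1-\alpha_n)S_n+\alpha_nB+K_0\omega_nS_n.$$

Induction gives $S_n\le B(1+2K_0\sigma_n)\le2B$ for $n\ge N$. Thus $\{x_n\}$ is bounded. Since $d_n\le\|x_n-z\|$, so are $\{y_n\}$ and $\{v_n\}$. Uniform continuity of $J^*$ now gives $\|v_n-y_n\|\to0$. Below, $K$ denotes a sufficiently large constant.

*Step 2: the main inequality.* Put $\varphi(x)=\langle Ju-Jz,x-z\rangle$ and fix $\eta>0$. For all large $n$,

$$\alpha_n\varphi(v_n)\le\alpha_n(\varphi(x_n)+\eta)+\tfrac14\lambda_n\Delta_n.$$

Indeed, suppose that this fails along a subsequence. Along it, $\lambda_n\Delta_n\to0$ and $\varphi(v_n)-\varphi(x_n)>\eta$, so $\liminf\|x_n-y_n\|>0$. Then $\liminf\Delta_n>0$, and uniform continuity of $J^*$ gives $\liminf\lambda_n>0$. This is a contradiction.

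Combining this with (2.4) and (3.2), we obtain, for large $n$,

$$s_{n+1}\le(1-\alpha_n)s_n+3\eta\alpha_n+K\omega_n+\chi_n,\qquad\chi_n:=\alpha_n(\varphi(x_n)-2\eta)-\tfrac14\lambda_n\Delta_n.\tag{3.3}$$

*Step 3: control of $\chi_n$.* There is $\gamma>0$ such that $\Delta_n\ge\gamma$ whenever $\varphi(x_n)\ge\eta$. Otherwise, by (2.5), some sequence of iterates would have $\varphi\ge\eta$ and $g\to0$. Its weak cluster points would lie in $\Omega$ and satisfy $\varphi\ge\eta$, whereas $\varphi\le0$ on $\Omega$.

Next, (2.2) and (2.3) with $w=x_m\in C$ give

$$D(x_m,x_n)\le K\sum_{j=m}^{n-1}(\alpha_j+\lambda_j),\qquad m<n.$$

Hence there is $\kappa>0$ such that $|\varphi(x_m)-\varphi(x_n)|\le\eta$ whenever this sum is at most $2\kappa$.

By (3.1), $\sum\lambda_n=\infty$. Split $\mathbb N$ into consecutive intervals $I_k$, each as short as possible subject to $\sum_{I_k}\lambda_n\ge\kappa$. These sums are at most $\kappa+1$, so $\bar\alpha_k=\sum_{I_k}\alpha_n\to0$. For large $k$, therefore, $\varphi(x_n)$ varies by at most $\eta$ on $I_k$, and one of the following holds:

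- $\varphi(x_n)\le2\eta$ on $I_k$, so that $\chi_n\le0$ there;
- $\varphi(x_n)\ge\eta$ on $I_k$, so that $\chi_n\le K\alpha_n-\gamma\lambda_n/4$ there.

Define $R_{n+1}=(1-\alpha_n)R_n+\chi_n$, starting from $0$ at the beginning of a sufficiently late interval. In the passage through $I_k$, the terms $\chi_n$ receive weights in $[1-\bar\alpha_k,1]$. Their total is nonpositive in the first case. In the second it is at most $K\bar\alpha_k-(1-\bar\alpha_k)\gamma\kappa/4\le0$. Hence $R_{\min I_k}\le0$, and $R_n\le K\bar\alpha_k$ on $I_k$. In particular $\limsup R_n\le0$.

By (3.3), $t_n=s_n-R_n-K\sigma_n-3\eta$ satisfies $t_{n+1}\le(1-\alpha_n)t_n$. So $\limsup s_n\le3\eta$. Since $\eta$ was arbitrary, $x_n\to z$. □

We turn to the lower bounds. Put

$$c_p=\frac{p^{1-p}}{32\cdot24^p}.$$

The next lemma attaches two linear inequalities to a nearly flat chord of the unit sphere.

**Lemma 3.3.** *Let $0<\epsilon\le2$ and $\delta_E(\epsilon)<\delta\le c_p\epsilon^p$. Put $\beta=\epsilon/8$ and $\tau^*=2\delta/\beta$, so that $\tau^*\le\frac14$. There are $\xi,h\in E^*$ with $\|\xi\|=1$ and $\|h\|\le2$ having the following properties. Put $a_\pm=\pm h-\beta\xi$. If $Jx=s(\xi+\tau h)$ with $s>0$, then:*

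(a) *$\|Jx\|\ge s$;*

(b) *$\langle a_\mp,x\rangle<0$ whenever $\pm\tau\ge0$;*

(c) *$\langle a_\pm,x\rangle\ge\beta s^{q-1}$ whenever $\pm\tau\ge\tau^*$.*

*Proof.* Note that $\delta\le\epsilon/64$. Choose unit vectors $m\pm v$ with $\|v\|\ge\epsilon/2$ and $\|m\|>1-\delta$. Let $\xi$ and $h_0$ be norm-one functionals attaining their norms at $m$ and $v$, respectively. Both numbers $\langle\xi,m\pm v\rangle$ lie in $[1-2\delta,1]$, so $|\langle\xi,v\rangle|\le\delta$. Put

$$h=h_0-\langle h_0,m/\|m\|\rangle\,\xi.$$

Then $\langle h,m\rangle=0$ and $\langle h,v\rangle\ge\epsilon/2-\delta\ge3\beta$.

Let $\nu(\tau)=\|\xi+\tau h\|$. Testing on $m/\|m\|$ and on $m\pm v$ gives

$$\nu(\tau)\ge1=\nu(0),\qquad\nu(\tau)\ge1-2\delta+3\beta|\tau|.$$

This proves (a), and so $\|x\|\ge s^{q-1}$. The function $\nu$ is convex and differentiable, with $\nu'(\tau)=\langle h,\hat x\rangle$ for $\hat x=x/\|x\|$. Thus $\pm\langle h,\hat x\rangle\ge0$ when $\pm\tau\ge0$.

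If $\pm\tau\ge\tau^*$, convexity gives

$$\pm\langle h,\hat x\rangle\ge\frac{\nu(\tau)-1}{|\tau|}\ge2\beta.$$

This proves (c), and also (b) for such $\tau$. If $|\tau|\le\tau^*$, then $\langle\xi,\hat x\rangle=\nu(\tau)-\tau\nu'(\tau)\ge1-2\tau^*>0$, which proves the rest of (b). □

We record the effect of a step in these coordinates. For $\theta\ge0$,

$$s(\xi+\tau h)-s\theta a_\pm=s'(\xi+\tau'h),\qquad s'=(1+\beta\theta)s,\quad\tau'=\frac{\tau\mp\theta}{1+\beta\theta}.\tag{3.4}$$

So a correction for either inequality $\langle a_\pm,x\rangle\le0$ increases $s$. We always use the sign of $\tau$ in (3.4). The self-adaptive step for that single inequality has $\theta=\lambda_n\vartheta(\tau)$, where

$$\vartheta(\tau)=\|a_\pm\|^{-p}\,\langle a_\pm,J^*(\xi+\tau h)\rangle_+^{p-1},\qquad\pm\tau\ge0.$$

The function $\vartheta$ is continuous, and by (b) it vanishes near $0$. Put

$$\bar\theta_n=p^{1-p}\bar\rho_n3^{-p}\beta^{p-1}=32c_p\bar\rho_n\epsilon^p/\beta\le1.$$

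From (c), $\|a_\pm\|<3$ and the definition of $\tau^*$, we get

$$\lambda_n\vartheta(\tau)>\bar\theta_n\ \text{ if }|\tau|\ge\tau^*,\qquad\quad\bar\theta_n\ge16\tau^*\ \text{ if }c_p\bar\rho_n\epsilon^p\ge\delta.\tag{3.5}$$

**Theorem 3.4.** *A reflexive, strictly convex, smooth space $E$ has admissible parameters with $\inf\rho_n>0$ if and only if it is $p$-uniformly convex. If it is not, then for any parameters with $\inf\rho_n>0$ there are $A:E\to\mathbb R^2$ and $x_1$ such that (1.1), with $C=E$, $Q=(-\infty,0]^2$ and $u=0$, satisfies $\liminf\|x_n\|^{1/n}>1$.*

*Proof.* If $E$ is $p$-uniformly convex, apply Theorem 3.2 with a constant $\rho_n=\rho$ such that $\omega_E(\rho)=0$.

Otherwise choose $\epsilon$ with $\delta_E(\epsilon)<\delta:=c_p\epsilon^p\inf\bar\rho_n$, and apply Lemma 3.3. Give $\mathbb R^2$ the Euclidean norm and put $Ax=(\langle a_+,x\rangle,\langle a_-,x\rangle)$.

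Suppose that $Jx_n=s_n(\xi+\tau_nh)$ with $s_n>0$. By Lemma 3.3(b), only the inequality with the sign of $\tau_n$ can be violated. Thus $Jx_{n+1}$ has the same form, with

$$s_{n+1}=(1-\alpha_n)\big(1+\beta\lambda_n\vartheta(\tau_n)\big)s_n,\qquad\tau_{n+1}=T_n(\tau_n),$$

where

$$T_n(\tau)=\frac{\tau-\lambda_n\vartheta(\tau)\operatorname{sgn}\tau}{1+\beta\lambda_n\vartheta(\tau)}.$$

We use the usual covering argument for interval maps. Choose $\tau_*\in(0,\tau^*)$ with $\vartheta(\pm\tau_*)=0$, and put $U_\pm=\pm[\tau_*,\tau^*]$. The continuous map $T_n$ fixes $\pm\tau_*$. By (3.5), $T_n(\tau^*)\le-\tau^*$ and $T_n(-\tau^*)\ge\tau^*$. Hence $T_n(U_\pm)\supset U_\mp$.

By taking successive preimages and using compactness, we find $\tau_1\in U_+$ whose whole orbit alternates between $U_+$ and $U_-$. Take $s_1=1$. Each step changes the sign of $\tau_n$, so $\lambda_n\vartheta(\tau_n)\ge\tau_*$. Therefore

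$$\|Jx_{n+1}\|\ge s_{n+1}\ge\Lambda_n(1+\beta\tau_*)^n.$$

Since $\Lambda_n^{1/n}\to1$, the result follows. □

When $\rho_n\to0$, one chord may produce growth only for a finite time. We shall use infinitely many chords in succession, and each must be left in a feasible position. To arrange this we use the denominator of the self-adaptive step: enlarging the gradient in an auxiliary coordinate shortens the step by any desired factor. Write

$$\Sigma(N,M,\epsilon)=\sum_{n=N}^M\big(c_p\bar\rho_n\epsilon^p-\delta_E(\epsilon)\big)_+.$$

**Lemma 3.5.** *Suppose that $\Sigma=\Sigma(N,M,\epsilon)>1$. Then there are $N'\in[N,M]$, a finite $\ell_p$-sum $Y$ of copies of $E$, points $y_N,\dots,y_{N'+1}\in Y$ and functionals $b_N,\dots,b_{N'}\in Y^*$ such that, for $m,n\in[N,N']$:*

(a) *$\langle b_n,y_n\rangle>0$ and $Jy_{n+1}=Jy_n-\lambda_n\|b_n\|^{-p}\langle b_n,y_n\rangle^{p-1}b_n$;*

(b) *$\langle b_m,y_n\rangle<\langle b_n,y_n\rangle$ if $m\ne n$;*

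(c) *$\langle b_m,y_{N'+1}\rangle<0$;*

(d) *$\|Jy_{N'+1}\|\ge e^{\Sigma}\|Jy_N\|$.*

*Proof.* Call $n\in[N,M]$ *good* if its term in $\Sigma$ is positive. Apply Lemma 3.3 with $\delta$ equal to the minimum of $c_p\bar\rho_n\epsilon^p$ over the good indices.

*Step 1: a path with shortened steps.* Start from $s_N=1$ and $\tau_N=\frac12$. For $n=N,\dots,M$, apply (3.4) with some $\theta_n\in(0,\bar\theta_n]$ chosen so that $\tau^*<|\tau_{n+1}|\le1$. The upper bound is automatic.

If $n$ is not good, any sufficiently small $\theta_n$ gives the lower bound. If $n$ is good, the values $\theta\in(0,\bar\theta_n]$ that violate it satisfy $\big|\theta-|\tau_n|\big|\le2\tau^*$. Since $4\tau^*<\bar\theta_n/2$ by (3.5), we can choose $\theta_n\ge\bar\theta_n/2$. Consequently

$$\sum_{n=N}^M\theta_n\ge16\Sigma/\beta>1.$$

If $|\tau_n|>\bar\theta_n$, then $|\tau_{n+1}|\le|\tau_n|-\theta_n$. So the sum of the $\theta_n$ over any run of consecutive such indices is at most $1$. It follows that there is a last index $N'\le M$ with $|\tau_{N'}|\le\bar\theta_{N'}$, and that

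$$\sum_{n=N}^{N'-1}\theta_n\ge16\Sigma/\beta-2.$$

Replace $\theta_{N'}$ by $|\tau_{N'}|$ and stop after this step. Then $\tau_{N'+1}=0$. Since $\log(1+\beta\theta_n)\ge\beta\theta_n/2$,

$$s_{N'+1}\ge e^{8\Sigma-\beta}\ge3e^\Sigma.\tag{3.6}$$

Put $z_n=J^*(s_n(\xi+\tau_nh))$. For $n\le N'$ put $t_n=s_n\theta_n$, and let $a_n$ be $a_+$ or $a_-$ according to the sign of $\tau_n$. By (3.4) and (3.5),

$$Jz_{n+1}=Jz_n-t_na_n,\qquad0<t_n<\lambda_n\|a_n\|^{-p}\langle a_n,z_n\rangle^{p-1}.\tag{3.7}$$

By Lemma 3.3, for $m,n\in[N,N']$,

$$\langle a_n,z_n\rangle>0,\qquad\langle a_m,z_n\rangle\le\langle a_n,z_n\rangle,\qquad\langle a_m,z_{N'+1}\rangle<0.\tag{3.8}$$

*Step 2: auxiliary coordinates.* Let $Y$ consist of a main copy of $E$ and one further copy for each $m\in[N,N']$. Fix a unit vector $v\in E$ and numbers $\gamma_N>\dots>\gamma_{N'}>0$. By (3.7), the equation

$$t_n=\lambda_n\Big(\frac{\langle a_n,z_n\rangle+\gamma_n}{\|a_n\|^q+\kappa_n^q}\Big)^{p-1}\tag{3.9}$$

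defines $\kappa_n>0$, and $\kappa_n$ stays bounded away from $0$ as $\gamma_n\to0$.

Let $b_n$ have main component $a_n$, component $\kappa_nJv$ in copy $n$, and all other components zero. Let $y_N$ have main component $z_N$ and component $(\gamma_m/\kappa_m)v$ in each copy $m$. Define $Jy_{n+1}=Jy_n-t_nb_n$. Since $\|Jz_N\|\le2$, we can take the $\gamma_m$ so small that

$$\|Jy_N\|\le3\qquad\text{and}\qquad(\gamma_m/\kappa_m)^{p-1}<t_m\kappa_m\quad\text{for all }m.$$

The main component of $y_n$ is $z_n$. Copy $m$ changes only at step $m$. Its contribution to $\langle b_m,y_n\rangle$ is $\gamma_m$ if $n\le m$, and is negative if $n>m$. Thus (b) and (c) follow from (3.8). Since $\|b_n\|^p=(\|a_n\|^q+\kappa_n^q)^{p-1}$, (a) follows from (3.9). Finally, (3.6) gives (d). □

**Theorem 3.6.** *Let $E$ be reflexive, strictly convex and smooth, and suppose that the parameters satisfy*

$$\sup_{M\ge1,\ 0<\epsilon\le2}\ \Lambda_M\exp\sum_{n=1}^M\big(c_p\bar\rho_n\epsilon^p-\delta_E(\epsilon)\big)_+=\infty.\tag{3.10}$$

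*Then there are a compact operator $A:\ell_p(E)\to\ell_2$, a closed convex cone $Q\subset\ell_2$ and a point $x_1$ such that the sequence (1.1), with $C=\ell_p(E)$ and $u=0$, is unbounded. In particular, the supremum is finite for all parameters admissible for $\ell_p(E)$.*

*Proof.* *Step 1: joining the paths.* Let $N_1=1$, and suppose that $N_k$ has been chosen. Each summand in (3.10) is at most $1$. Hence we can find $M\ge N_k$ and $\epsilon$ with

$$\Lambda_M\exp\Sigma(N_k,M,\epsilon)\ge4^k.$$

Lemma 3.5 gives an index $N'$, a space $Y_k$, points $y^k_n$ and functionals $b_n$. Put $N_{k+1}=N'+1$ and $I_k=[N_k,N']$. The conclusions of the lemma survive a common positive scaling of the points, so we may assume that $\|Jy^k_{N_k}\|=2^{-k}$. Since $\Lambda_{N'}\ge\Lambda_M$,

$$\Lambda_{N_{k+1}-1}\|Jy^k_{N_{k+1}}\|\ge2^k.\tag{3.11}$$

Identify $X=\ell_p(E)$ with the $\ell_p$-sum of the $Y_k$, and extend each $b_n$ by zero. For $n\in I_k$, let $w_n\in X$ have $j$th component

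$$y^j_{N_{j+1}}\ \text{ if }j<k,\qquad y^k_n\ \text{ if }j=k,\qquad y^j_{N_j}\ \text{ if }j>k.$$

Then, for every $n$,

$$Jw_{n+1}=Jw_n-\lambda_n\|b_n\|^{-p}\langle b_n,w_n\rangle^{p-1}b_n.\tag{3.12}$$

*Step 2: the operator and the cone.* We choose numbers $\mu_m>0$, constant on each $I_k$, such that $\sum_{m\in I_k}\mu_m\|b_m\|\le2^{-k}$ and

$$\mu_m^2\langle b_m,w_n\rangle\le r_n:=\frac{\mu_n^2\langle b_n,w_n\rangle}{1+\mu_n^2}\qquad(m\ne n).\tag{3.13}$$

This is done by induction on $k$. Let $m\in I_k$.

- If $n$ lies in a later interval, the left side of (3.13) is negative by Lemma 3.5(c).
- If $n\in I_k$, then (3.13) holds for small $\mu_m=\mu_n$ by Lemma 3.5(b).
- The earlier intervals contain finitely many $n$, and their $r_n>0$ are already fixed. So a small $\mu_m$ again suffices.

Let $F=\mathbb R\oplus_2\ell_2$, which is isometric to $\ell_2$, and put

$$Ax=\big(0,(\mu_m\langle b_m,x\rangle)_m\big),\qquad Q=\{(t,v)\in F:\ \mu_mv_m\le t\text{ for all }m\}.$$

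The operator $A$ is compact, $Q$ is a closed convex cone, and $0\in\Omega$.

*Step 3: the iterates.* Let $e_n$ be the $n$th unit vector of $\ell_2$ and put $\nu_n=(-1,\mu_ne_n)$. The projection of $Aw_n$ onto the half-space $\{\mu_nv_n\le t\}\supset Q$ is $Aw_n-r_n\nu_n$. By (3.13) this point lies in $Q$, so it equals $P_QAw_n$. Hence

$$g(w_n)=\frac{\mu_n^2}{\|\nu_n\|}\langle b_n,w_n\rangle,\qquad\nabla g(w_n)=\frac{A^*\nu_n}{\|\nu_n\|}=\frac{\mu_n^2}{\|\nu_n\|}b_n.$$

The common factor cancels in $G(w_n)$. So (3.12) says that $Jw_{n+1}=Jw_n-\lambda_nG(w_n)$.

Since $Q$ is a cone, $G$ is positively homogeneous of degree $p-1$, as is $J$. With $x_1=w_1$ and $u=0$, induction gives $Jx_n=\Lambda_{n-1}Jw_n$. By (3.11), $\|Jx_{N_{k+1}}\|\ge2^k$. □

**Theorem 3.7.** *For a reflexive, strictly convex, smooth space $E$, the following are equivalent:*

(a) *$E$ is uniformly convex;*

(b) *for every $\{\alpha_n\}\subset(0,1)$ with $\alpha_n\to0$ and $\sum\alpha_n=\infty$, some $\{\rho_n\}$ makes the parameters admissible for $\ell_p(E)$;*

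(c) *some parameters are admissible for $\ell_p(E)$.*

*Proof.* Assume (a). By (2.1), $\omega_E(k\alpha_n)/\alpha_n\to0$ for each fixed $k$. So $\rho_n=k_n\alpha_n$ satisfies (3.1) if $k_n\to\infty$ slowly enough, and Theorem 3.2 gives (b). Clearly (b) implies (c).

Assume (c), and suppose that $\delta_E(\epsilon)=0$ for some $\epsilon>0$. By Lemma 2.3(a),

$$\Lambda_M\exp\Big(c_p\epsilon^p\sum_{n\le M}\bar\rho_n\Big)\to\infty.$$

This contradicts Theorem 3.6. □

**Remark 3.8.** Theorem 3.2 does not use uniform smoothness. In $p$-uniformly convex spaces, however, it does not recover the full numerical range of $\rho_n$ allowed in [15]. We do not decide whether $\ell_p(E)$ can be replaced by $E$ in Theorem 3.7(c).

## 4. Applications

We first compare the sufficient and the necessary condition. Suppose that $\rho_n\le1$ is nonincreasing and that the parameters are admissible for $\ell_p(E)$. The last summand in (3.10) is then the smallest, so Theorem 3.6 gives

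$$\omega_E(c_p\rho_M)=O\Big(\frac1M\sum_{n\le M}\alpha_n\Big).\tag{4.1}$$

For parameters of power type, (3.1) and (4.1) determine the same exponent.

**Corollary 4.1.** *Let $\alpha_n=(n+1)^{-a}$ and $\rho_n=n^{-b}$ with $0<b<a\le1$, and put $r=pa/(a-b)$.*

(a) *If $\delta_E(\epsilon)/\epsilon^r\to\infty$ as $\epsilon\to0$, the parameters are admissible for $E$ and for $\ell_p(E)$.*

(b) *If they are admissible for $\ell_p(E)$, then $E$ is $s$-uniformly convex for every $s>r$, and also for $s=r$ when $a<1$.*

*Proof.* (a) Fix $L>0$. For small $\rho$, only values of $\epsilon$ with $\delta_E(\epsilon)\ge L\epsilon^r$ can give positive terms in (1.2). Hence $\omega_E(\rho)\le\rho(\rho/L)^{p/(r-p)}$. Since $L$ is arbitrary and $r/(r-p)=a/b$, we get $\omega_E(\rho_n)=o(\alpha_n)$. Apply Theorem 3.2.

(b) Let $b<a'\le a$ with $a'<1$. By (4.1) there is $K>0$ such that

$$\delta_E(\epsilon)\ge c_pM^{-b}\epsilon^p-KM^{-a'}$$

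for all $M$ and $\epsilon$. Taking $M=\lceil(2K/(c_p\epsilon^p))^{1/(a'-b)}\rceil$ shows that $E$ is $pa'/(a'-b)$-uniformly convex. Take $a'=a$ if $a<1$, and $a'$ close to $1$ otherwise. □

In $L_r$ we can settle the borderline case as well. The obstruction is a semidefinite feasibility problem in two variables.

**Lemma 4.2.** *Let $p<r<\infty$ and $X=C=\ell_r^2$. Let $F$ be the space of symmetric $2\times2$ matrices with the Frobenius norm, $Q$ the positive semidefinite cone, and*

$$A(y,z)=\begin{pmatrix}2y&z\\z&0\end{pmatrix},\qquad u=(1,0)\in\Omega.$$

*Suppose that $\rho_{n+1}/\rho_n\to1$ and that the relation $\rho_n^{r/(r-p)}\ll\alpha_n$ fails. Then, for almost every $x_1$ with positive first coordinate, the sequence (1.1) does not converge to $\Pi_\Omega u=u$.*

*Proof.* The eigenvalues of $A(y,z)$ are $y\pm\sqrt{y^2+z^2}$, so $g(y,z)=\sqrt{y^2+z^2}-y$. We use the dual coordinates $(s,t)=J(y,z)$ and put $\nu=(p-1)/(r-1)\in(0,1)$. As $(y,z)\to u$ with $z\ne0$,

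$$g\sim z^2/2,\qquad\partial_yg\sim-z^2/2,\qquad\partial_zg\sim z,\qquad|t|\sim|z|^{r-1}.$$

Hence the components of $G$ satisfy

$$G_1\sim-2^{-p}|t|^{p/(r-1)},\qquad G_2\sim2^{1-p}|t|^\nu\operatorname{sgn}t.\tag{4.2}$$

*Step 1: almost every orbit avoids the axis $t=0$.* Since $G_1\le0$, the half-plane $s>0$ is invariant. On each of its two open quadrants, the map $I-\lambda_nG\circ J^*$ is real analytic. By homogeneity it has the form

$$(s,t)\mapsto s\big(U(t/s),V(t/s)\big),\qquad U\ge1,$$

and its Jacobian determinant is $U^2(V/U)'$. By (4.2) and $\nu<1$, the ratio $V(\tau)/U(\tau)$ tends to $0$ as $\tau\to0$, but is nonzero for small $\tau\neq0$. So it is not constant on either half-line, and the Jacobian is nonzero almost everywhere.

The anchoring step is an invertible affine map. Thus, within the open quadrants, preimages of null sets under each step are null. It follows that almost every orbit has $t_n\ne0$ for all $n$. This also holds in the original coordinates, because $J$ is a diffeomorphism of each open quadrant.

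*Step 2: a lower bound for $|t_n|$.* Suppose that such an orbit converges to $u$. By (4.2),

$$t_{n+1}=(1-\alpha_n)\big(t_n-k_n\lambda_n|t_n|^\nu\operatorname{sgn}t_n\big),\qquad0<k_n\to2^{1-p}.$$

Put $l_n=(k_n\lambda_n)^{1/(1-\nu)}$ and $v_n=|t_n|/l_n>0$. Then

$$v_{n+1}=\gamma_n|v_n^\nu-v_n|,\qquad\gamma_n=(1-\alpha_n)l_n/l_{n+1}\to1.$$

We claim that $\liminf v_n>0$. Choose $B$ with $\max_{0\le v\le1}(v^\nu-v)<B<1$. If $v_n>B$ for all large $n$, the claim holds. Otherwise $v_n\le B$ at arbitrarily late times. Since $\gamma_n\to1$, the recursion then gives $v_n\le B$ for all large $n$. In that case $v_{n+1}\ge\kappa v_n^\nu$ eventually, with $\kappa=(1-B^{1-\nu})/2$. Taking logarithms gives $\liminf v_n\ge\kappa^{1/(1-\nu)}$, which proves the claim.

*Step 3: the first coordinate.* By Step 2, $|t_n|$ is eventually at least a positive multiple of $\rho_n^{(r-1)/(r-p)}$. So (4.2) gives $c>0$ such that, for large $n$,

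$$s_{n+1}-1=(1-\alpha_n)\big(s_n-1-\lambda_nG_1(x_n)\big)\ge(1-\alpha_n)(s_n-1)+c\rho_n^{r/(r-p)}.$$

Let $\sigma_1=0$ and $\sigma_{n+1}=(1-\alpha_n)\sigma_n+\rho_n^{r/(r-p)}$. Then $\liminf(s_n-1-c\sigma_n)\ge0$. Since $s_n\to1$, we get $\sigma_n\to0$. By Lemma 2.2, this contradicts the hypothesis. □

**Theorem 4.3.** *Let $p<r<\infty$, let $X=L_r(\mu)$ have dimension at least two, and suppose that $\rho_{n+1}/\rho_n\to1$. The parameters are admissible for $X$ if and only if*

$$\rho_n^{r/(r-p)}\ll\alpha_n\ll\rho_n.$$

*Proof.* Clarkson's inequality [6] gives $\delta_X(\epsilon)\ge(\epsilon/2)^r/r$. Hence $\omega_X(\rho)\le K\rho^{r/(r-p)}$ for a constant $K$, and sufficiency follows from Theorem 3.2.

For necessity, take disjointly supported unit vectors $e_1,e_2\in X$. Their span is isometric to $\ell_r^2$, and $J$ maps it onto the span of $Je_1,Je_2$, which is isometric to the dual plane. Compose the operator of Lemma 4.2 with $x\mapsto(\langle Je_1,x\rangle,\langle Je_2,x\rangle)$, and take $C=X$ and $u=e_1$. The orbits starting in the span of $e_1,e_2$ are then those of Lemma 4.2.

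So admissibility implies $\rho_n^{r/(r-p)}\ll\alpha_n$. In particular $\rho_n\to0$, and Lemma 2.3(b) gives $\alpha_n\ll\rho_n$. □

## 5. Examples

**Example 5.1.** Let $E$ be the $\ell_p$-sum of the planes $\ell_k^2$, $k\ge2$. It is reflexive, strictly convex and smooth. It is not uniformly convex, as the unit vectors $2^{-1/k}(1,\pm1)\in\ell_k^2$ show. By Theorem 3.7, no parameters are admissible for $\ell_p(E)$. This space is isomorphic to $\ell_p$, and so to a Hilbert space when $p=2$.

**Example 5.2.** *Any given parameters fail to be admissible for some uniformly convex and uniformly smooth space isomorphic to $\ell_p$.*

To see this, we may assume that they are admissible for $\ell_p$. By Lemma 2.3(a), for each $k\ge2$ there is $M_k$ with

$$\Lambda_{M_k}\exp\Big(c_pk^{-p}\sum_{n\le M_k}\bar\rho_n\Big)\ge k.$$

Choose an even, strictly convex $C^1$ function $\psi$ on $\mathbb R$ with $\psi(0)=0$, $\psi(2)=1$ and $\psi(1/k)\le1/M_k$ for all $k\ge2$. For this it suffices to integrate a suitable odd, continuous, strictly increasing function which is small enough at the points $1/k$.

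Let $E$ be the plane with unit ball $\{(y,z):y^2+\psi(z)\le1\}$. It is smooth and strictly convex. For $0<\epsilon\le2$, the unit vectors $(\sqrt{1-\psi(\epsilon)},\pm\epsilon)$ are at distance $\epsilon$, so $\delta_E(\epsilon)\le\psi(\epsilon)$. With $M=M_k$ and $\epsilon=1/k$, the expression in (3.10) is therefore at least $k/e$.

Theorem 3.6 now gives an unbounded orbit in $\ell_p(E)$. This space is isomorphic to $\ell_p$. By Day's theorem, applied to $E$ and to $E^*$, it is uniformly convex and uniformly smooth.

**Example 5.3.** Let $\alpha_n=(n+1)^{-a}$ and $\rho_n=cn^{-b}$, where $0<a\le1$, $c>0$ and $b\in\mathbb R$. By Theorem 4.3, these parameters are admissible for $L_r[0,1]$, $p<r<\infty$, if and only if

$$\Big(1-\frac pr\Big)a<b<a.$$

Both endpoints fail for every $c$. For instance, take $p=2$, so that (1.1) uses the normalized duality mapping and the step-size of López et al. The space $L_4[0,1]$ is not $2$-uniformly convex, so [15, Theorem 3.3] does not apply to this iteration. With $\alpha_n=1/(n+1)$, the parameters are admissible for $L_4[0,1]$ exactly when $\frac12<b<1$.
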